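# Near-Optimal Differential Privacy via Local Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a prior on datasets and a bounded loss, the best differentially private (DP) mechanism solves a linear program whose size is exponential in the number $n$ of records. We show that, with oracle access to the prior and the loss, a nearly optimal mechanism can be run on a given dataset without solving this program. Privacy holds exactly, with the same $(\varepsilon,\delta)$ as the optimum. For binary outputs and $\varepsilon\le1$, we attain loss $(1+\eta)\mathrm{OPT}+\beta$ at expected cost $n^{O_\eta(\log(1/\beta)/\varepsilon)}$. This holds for a record alphabet of any size, provided that a few records can be resampled from the prior given the rest. For pure DP and general priors, the exponent is optimal up to a factor depending on $\eta$. For $k$ outputs on any dataset graph, given the prior weights, we attain loss $\mathrm{OPT}+\eta$ at expected cost polynomial in the maximum degree, for fixed $k,\varepsilon,\eta$. Already for three outputs, a polynomial dependence on the alphabet size can be unavoidable. Our main tool is a local solver for sparse convex programs, which simulates multiplicative weights by nested rejection sampling.

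## I. Introduction

Differential privacy [1] limits how much the distribution of a released answer can change when one record changes. Once the privacy parameters are fixed, the designer wants the mechanism that loses the least accuracy. For a given prior and loss, this mechanism is the solution of a linear program with one variable for each dataset and output [2].

The program has been solved in structured cases, including counting queries [2], binomial tests [3], and the privatization of a single record [4], [5]. For testing between two i.i.d. hypotheses, the optimal sample size is known up to a constant [6]. In general, no single mechanism is optimal for all priors and losses [7].

For arbitrary binary queries, D'Oliveira, Médard and Sadeghi [8] and Torkamani et al. [9] treat a mechanism as a randomized coloring of the graph of datasets. It is shown in [9] that an optimal mechanism is determined by its values on a *boundary-hitting set*, a set meeting every edge along which the true answer changes. Two obstacles to running such a mechanism remain. The boundary values must be supplied, and choosing them is the original optimization problem. Moreover, evaluating the mechanism at one dataset reads the whole boundary-hitting set, which can be exponentially large.

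We remove both obstacles, at the price of a small additional loss, and we also treat non-binary outputs. Our mechanisms start at the input dataset and evaluate a small part of a global, randomized solution of the program. For fixed privacy and accuracy parameters and a fixed number of outputs, that part has polynomial expected size.

### A. Main Contributions

All results concern expected loss under a public prior that is accessed through an oracle.

- In Theorem 1 we obtain binary mechanisms with loss at most $(1+\eta)\mathrm{OPT}+\beta$. For fixed $\varepsilon,\eta,\beta$, the expected cost is polynomial in the degree of the graph. When records can be resampled, it is polynomial in $n$ for every alphabet.
- In Theorem 2 we show that, for pure DP and general priors, the exponent must grow like $\log(1/\beta)/\varepsilon$, as it does in Theorem 1.
- In Theorem 3 we obtain mechanisms with $k$ outputs and loss at most $\mathrm{OPT}+\eta$ on any graph. For fixed $k,\varepsilon,\eta$, the expected cost is polynomial in the degree.
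- In Theorem 4 we give a problem with three outputs whose cost must grow polynomially with the alphabet. The alphabet-free part of Theorem 1 is therefore special to binary mechanisms.
- In Theorem 5 we give the local solver behind both upper bounds.

To our knowledge, these are the first polynomial-time approximation schemes for the optimal DP mechanism of an arbitrary query. The closest work in privacy concerns Lipschitz filters and black-box privacy wrappers [10]–[14]. These are accurate where the given function is stable, or approximate its distance to a Lipschitz function within a constant factor. They do not compete with the best mechanism at the same $\varepsilon$. The use of local computation to enforce privacy comes from [10], and Lemma 3 adapts the clamping recursion of Cummings and Durfee [11].

Theorem 5 is a local computation algorithm in the sense of [15]. On graphs of degree $\Delta$, simulating distributed packing and covering solvers [16] as in [17] costs $\Delta^{O(\log\Delta)}$ at fixed accuracy. Polynomial bounds are known for matchings [18], [19], and [19] also simulates logarithmically many rounds by recursive sampling. We need constraints of mixed sign, and variables that occur in unboundedly many constraints. Our solver combines multiplicative weights [20] with nested filtering of the kind used in boosting [21]. The passage to level sets in Lemma 3 is a standard device for difference constraints [22].

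### B. Paper Organization

Section II states the problem, the results and the algorithms. Section III contains the proofs. Section IV treats other privacy definitions, and Section V lists limitations.

## II. Main Results

### A. Differential Privacy

The datasets are the vertices of a finite graph $\mathcal G(V,E)$. We write $x\sim y$ for neighbors and $\operatorname{dist}$ for the graph distance. The output space $Q$ has $k\ge2$ elements. Throughout, $\varepsilon>0$, $0\le\delta<1$, and $t_+=\max(t,0)$.

**Definition 1.** A mechanism $\mathcal M:V\to Q$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(x)\in S]\le e^\varepsilon\Pr[\mathcal M(y)\in S]+\delta$ for all $x\sim y$ and $S\subseteq Q$.

**Definition 2.** Given a prior $\mu$ on $V$ and a function $\ell:V\times Q\to[0,1]$, the *loss* of $\mathcal M$ is $\sum_x\mu(x)\,\mathbb E\,\ell(x,\mathcal M(x))$. The least loss of an $(\varepsilon,\delta)$-DP mechanism is denoted by $\mathrm{OPT}$.

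Privacy is required on all edges, including those outside the support of $\mu$.

When $Q=\{\texttt{blue},\texttt{red}\}$, we subtract $\min_o\ell(x,o)$ from the loss and so assume that
$$\ell(x,o)=c(x)\,\mathbf 1[o\ne T(x)]$$
for a true function $T:V\to Q$ and a cost $c:V\to[0,1]$. The negative of this loss is a reasonable utility in the sense of [9]. A binary mechanism is described by $p(x)=\Pr[\mathcal M(x)=\texttt{blue}]$. It is $(\varepsilon,\delta)$-DP exactly when
$$p(x)\le U(p(y))\quad\text{for all }x\sim y,\tag{1}$$
where
$$U(\alpha)=\min\{e^\varepsilon\alpha+\delta,\ 1-e^{-\varepsilon}(1-\alpha-\delta),\ 1\}.$$
The function $U$ is continuous, concave and nondecreasing, and $U(\alpha)\ge\alpha$. We write $U^d$ for its $d$-fold composition.

**Example 1.** Let $\mu$ be uniform on $\{0,1\}^n$ with $n=2^m-1$, and let $c=1$ and $\delta=0$. Let $T$ be blue exactly on the Hamming code. Every dataset has a neighbor of the other color, so the balanced mechanism of [8], [9] has loss $1/(1+e^\varepsilon)$. Always answering red has loss $1/(n+1)$. Thus the choice of boundary values can change the loss by an unbounded factor.

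### B. Local Algorithms

**Definition 3.** We consider two forms of access to an instance.

- *Graph access.* Given $x\in V$, an oracle returns the neighbors of $x$, the values $\ell(x,\cdot)$, and a weight $\omega(x)\ge0$. Here $\mu$ is proportional to $\omega$, and the normalizing constant is not given.
- *Resampling access of depth $r$.* Here $V=X^n$ for a finite alphabet $X$, and neighbors differ in one record. Given $x$, an oracle returns $\ell(x,\cdot)$. Given a dataset with at most $r$ records erased, a second oracle returns a completion drawn from the conditional law of $\mu$, or reports that all completions have probability zero.

A *local algorithm* receives a dataset $x$, calls the oracles, and returns an element of $Q$. It uses no preprocessing and keeps no state between runs. On each instance it defines a mechanism. Its *cost* counts oracle calls, arithmetic operations on reals, biased coin tosses and table operations.

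### C. Binary Mechanisms

**Theorem 1.** *Let $k=2$, $0<\eta\le1$, $0<\beta\le1/2$, and*
$$R=2+\left\lceil\frac2\varepsilon\log\frac1{\max\{\beta/11,\ \delta\}}\right\rceil .$$
*Suppose that we have either resampling access of depth $R$ with $K=n\ge2$ records, or graph access with maximum degree at most $K$, where $K\ge2$. There is a local algorithm which, on every instance, is $(\varepsilon,\delta)$-DP and has loss at most $(1+\eta)\mathrm{OPT}+\beta$. Its expected cost on every input is*
$$\left(K^R/\beta\right)^{O(\eta^{-2}\log(2/\eta))}.$$

For fixed $\varepsilon$, $\eta$ and $\delta>0$, the cost is polynomial in both $K$ and $1/\beta$. When the records are independent, resampling just means drawing fresh records. This gives the following special case.

**Corollary 1.** *Let $\varepsilon\le1$. Let the records be independent, with full-support distributions that can be sampled, and let $T$ be any binary query given as a black box. There is an $(\varepsilon,0)$-DP algorithm whose probability of disagreeing with $T$ is at most $1+\eta$ times the least possible for an $(\varepsilon,0)$-DP mechanism, plus $\beta$. Its expected cost is $n^{O_\eta(\log(1/\beta)/\varepsilon)}$.*

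**Example 2.** To test between distributions $P_0$ and $P_1$ on $V$, take $\mu=(P_0+P_1)/2$ and $c=|P_0-P_1|/(P_0+P_1)$, and let $T$ name the likelier hypothesis. The loss of a test is its average error probability minus that of the best non-private test. Theorem 1 applies whenever the two likelihoods can be evaluated, with no independence assumption.

For fixed $\eta$, the exponent in Theorem 1 has the right order when $\delta=0$, $\varepsilon\le1$ and $\beta$ is small. The proof hides a single dataset, in the spirit of the query lower bounds for wrappers in [13].

**Theorem 2.** *Let $V=\{0,1\}^n$, $\delta=0$ and $d=\lfloor\varepsilon^{-1}\log(1/(16\beta))\rfloor$, and suppose that $1\le d\le n$. Consider a local algorithm with both graph access and resampling access of depth $r$. Suppose that on every binary instance it is $(\varepsilon,0)$-DP and has loss at most $2\,\mathrm{OPT}+\beta$. Then on some instance and input it makes at least $2^{-r-1}\binom nd$ oracle calls in expectation.*

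### D. Non-Binary Mechanisms

**Theorem 3.** *Let $0<\eta\le1$ and $\varepsilon_0=\min(\varepsilon,1)$. Suppose that we have graph access with maximum degree at most $\Delta$, where $\Delta\ge2$. There is a local algorithm which, on every instance with $k$ outputs, is $(\varepsilon,\delta)$-DP and has loss at most $\mathrm{OPT}+\eta$. Its expected cost on every input is at most $\Delta^C$, where*
$$C=O\!\left(\frac{k^3}{\varepsilon_0^3\eta^2}\log^2\frac{k}{\varepsilon_0\eta}\right).$$

On $X^n$ the degree is $n(|X|-1)$, so the cost is polynomial in $n$ and $|X|$ for fixed $k,\varepsilon,\eta$. Unlike in the binary case, resampling cannot in general remove the dependence on $|X|$.

**Theorem 4.** *Let $n=k=3$, $\varepsilon=\log(3/2)$, $\delta=0$, and $|X|=D^3+1$ for an integer $D\ge6$. Consider a local algorithm with graph access and resampling access of full depth. Suppose that on every instance it is $(\varepsilon,0)$-DP and has loss at most $\mathrm{OPT}+1/100$. Then, as $D\to\infty$, it makes $\Omega(|X|^{1/6})$ oracle calls in expectation on some instance and input.*

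### E. Max-Affine Programs

Both upper bounds reduce to the following problem, in which privacy no longer appears.

**Definition 4.** A *max-affine program* has finitely many *variables* and finitely many *groups* $g$ with weights $\nu(g)\ge0$. Each variable ranges over the simplex with $k$ corners, which for $k=2$ we identify with $[0,1]$. Each group has $N$ *terms* $\varphi_{g,1},\dots,\varphi_{g,N}$. A term names at most three variables and is an affine function of them with values in $[-1,1]$. For an assignment $\xi$, put $f_g(\xi)=\max_j\varphi_{g,j}(\xi)$.

We may read any term. We may also call $\mathrm{Draw}(v)$, which returns a term $(g,j)$ naming the variable $v$ with probability proportional to $\nu(g)$, or reports that no such term has positive weight.

**Theorem 5.** *Let $\theta,\gamma\in(0,1/2]$. Algorithm 1 defines a random assignment $\bar\xi$ such that, for every assignment $\xi^*$,*
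$$\mathbb E\sum_g\nu(g)\big(f_g(\bar\xi)-\theta\big)_+\le\sum_g\nu(g)\big(f_g(\xi^*)+\theta\big)_++\gamma\sum_g\nu(g).\tag{2}$$
*Algorithm 2 samples the values of $\bar\xi$ on any set of variables from their exact joint law. Its expected cost per variable is $(N/\gamma)^{O(\theta^{-2}\log(k/\theta))}$.*

The cost depends neither on the number of variables nor on the number of groups that share a variable.

To describe the algorithms, discard the groups of weight zero and set
$$\kappa=\theta/18,\qquad\tau=\lceil36\theta^{-2}\log(N/\gamma)\rceil,\qquad B=\lceil144k/\theta^2\rceil .$$
Give each group an extra variable $s_g\in[0,2]$, with corners $0$ and $2$, which will estimate $(f_g)_+$. Each group contributes $N+1$ *items*. An item $a$ has a function $\psi_a$ and an initial weight $w_0(a)$.

- For each $j$, the *active* item $(g,j)$ has $\psi=\varphi_{g,j}-s_g$ and $w_0=\gamma\nu(g)/N$.
- The single *passive* item has $\psi=s_g$ and $w_0=\nu(g)$.

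Each item names at most four variables. Since $\psi_a$ is affine, it is a constant plus a sum of one-variable affine functions $\psi_{a,v}(\xi_v)$.

**Algorithm 1: The global process.** For $t=0,\dots,\tau-1$:

1. Each variable $v$, including each $s_g$, draws $B$ independent items from those naming $v$, with probabilities proportional to $w_t$.
2. It sets $\xi_v^t$ to a corner minimizing the sum of $\psi_{a,v}$ over the drawn items. Ties are broken by a fixed rule. A variable named by no item takes a fixed corner.
3. Set $w_{t+1}(a)=r_t(a)w_t(a)$, where $r_t(a)=1+\kappa\psi_a(\xi^t)$ for active items and $r_t(a)=1$ for passive items.

Return $\bar\xi=\tau^{-1}\sum_t\xi^t$.

**Algorithm 2: The process evaluated at one variable.** Return $\bar\xi_v=\tau^{-1}\sum_t\mathrm{Choose}(v,t)$. One table is shared by all calls within a run.

- $\mathrm{Choose}(v,t)$. If $\xi_v^t$ is in the table, return it. Otherwise call $\mathrm{Sample}(v,t)$ $B$ times, compute $\xi_v^t$ as in step 2, store it and return it. If $\mathrm{Draw}$ reports that no item names $v$, use the fixed corner.
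- $\mathrm{Sample}(v,0)$. For an original variable, call $\mathrm{Draw}(v)$. For $v=s_g$, return the passive item with probability $1/(1+\gamma)$, and otherwise a uniform active item of $g$.
- $\mathrm{Sample}(v,t)$ for $t\ge1$. Let $a=\mathrm{Sample}(v,t-1)$. Compute $r_{t-1}(a)$ by calling $\mathrm{Choose}(v',t-1)$ for the variables $v'$ named by $a$. Return $a$ with probability $\frac23r_{t-1}(a)$, and otherwise start again.

The recursion has depth $\tau$, which is logarithmic in $N$. Inspecting all terms of a group at every level would cost $N^\tau$. Consecutive weights are close, however, so rejection sampling keeps the branching independent of $N$. This is what makes the cost polynomial.

## III. Proofs

### A. Intermediate Lemmas

The first three lemmas use the setting of Theorem 1. Put $\gamma=\beta/11$, $J=\lceil\gamma^{-2}\rceil$ and $I=RJ$. Let $\alpha_0,\dots,\alpha_J$ be equally spaced from $\gamma$ to $U(\gamma)$, and continue by $\alpha_{i+J}=U(\alpha_i)$ up to $\alpha_I$. Let $\pi_i=\alpha_i-\alpha_{i-1}$.

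**Lemma 1.** *We have $\alpha_I\ge1-\gamma$, and $0\le\pi_i\le\gamma$ for all $i$.*

*Proof.* Since $U(\alpha)\ge\min\{e^\varepsilon\alpha,1-e^{-\varepsilon}(1-\alpha)\}$, each application of $U$ multiplies the odds $\alpha/(1-\alpha)$ by at least $e^\varepsilon$. Let $m=\max(\gamma,\delta)$. Then $U(\gamma)\ge m$, and $R-2$ further applications give odds at least $1/m$, hence a value at least $1-m$. If $m=\gamma$ we are done. If $m=\delta$, the last application gives $1$.

Each $U^d$ is concave and nondecreasing with values in $[0,1]$, so its slope on $[\gamma,1]$ lies in $[0,1/\gamma]$. The initial spacing is at most $1/J$. Hence $0\le\pi_i\le1/(\gamma J)\le\gamma$. ∎

The next lemma replaces the privacy condition by comparisons between levels.

**Lemma 2.** *Let $A:V\times\{1,\dots,I\}\to[0,1]$ satisfy*
$$A(x,i+J)\le A(y,i)\quad\text{for all }x\sim y,\ 1\le i\le I-J.\tag{3}$$
*Then $p_A(x)=\gamma+\sum_i\pi_iA(x,i)$ lies in $[0,1]$ and satisfies (1).*

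*Proof.* Clearly $\gamma\le p_A\le\alpha_I\le1$. Fix $x\sim y$. Let $h$ equal $A(y,i)$ on $(\alpha_{i-1},\alpha_i]$ for $i\le I-J$, and zero elsewhere. Since $\pi_{i+J}=U(\alpha_i)-U(\alpha_{i-1})$,
$$p_A(x)\le\alpha_J+\sum_{i\le I-J}\pi_{i+J}A(y,i)=U(\gamma)+\int_\gamma^1U'h .$$
We have $0\le h\le1$ and $\int h\le p_A(y)-\gamma$. As $U'$ is nonnegative and nonincreasing, the last integral is at most $\int_\gamma^{p_A(y)}U'$. Thus $p_A(x)\le U(p_A(y))$. ∎

We now show how to satisfy (3) locally, starting from arbitrary values.

**Lemma 3.** *In either setting of Theorem 1, there is a set of $[0,1]$-valued variables, and for each $x\in V$ and $1\le i\le I$ there are nonempty lists $\mathrm{Blue}(x,i)$ and $\mathrm{Red}(x,i)$ of at most $N=K^{2R}$ variables, with the following properties.*

*(a) Every assignment $Y$ determines a function $A$ satisfying (3) and*
$$\min_{v\in\mathrm{Blue}(x,i)}Y_v\le A(x,i)\le\max_{v\in\mathrm{Red}(x,i)}Y_v.\tag{4}$$
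*The values $A(x,\cdot)$ can be computed from at most $NI$ values of $Y$ at cost $(NI)^{O(1)}$.*

*(b) For every $p$ satisfying (1), some $\{0,1\}$-valued assignment equals $1$ on $\mathrm{Blue}(x,i)$ whenever $p(x)>\alpha_i$, and equals $0$ on $\mathrm{Red}(x,i)$ whenever $p(x)\le\alpha_i$.*

*Proof. Graph access.* The variables are the pairs $(y,i)$ with $y\in V$ and $1\le i\le I$. Put $\mathrm{Blue}(x,i)=\{(x,i)\}$ and
$$\mathrm{Red}(x,i)=\{(y,i+dJ):\operatorname{dist}(x,y)\le d,\ i+dJ\le I\}.$$
Here $d<R$, so the list has at most $RK^R\le N$ entries. Let $A(x,i)$ be the maximum of $Y$ on $\mathrm{Red}(x,i)$. This gives (4). It also gives (3), because $\mathrm{Red}(x,i+J)\subseteq\mathrm{Red}(y,i)$ for $x\sim y$.

For (b), take $Y(y,i)=\mathbf 1[p(y)>\alpha_i]$. If $p(x)\le\alpha_i$ and $\operatorname{dist}(x,y)\le d$, then $p(y)\le U^d(\alpha_i)=\alpha_{i+dJ}$, as required.

*Resampling access.* If $n<R$, append $R-n$ dummy records, each with one possible value. A *partial dataset* $z$ of depth $d(z)$ is a dataset with $d(z)$ records erased. Its *children* are obtained by erasing one more record. Write $z\preceq x$ if $x$ is a completion of $z$.

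The variables are the pairs $(z,i)$ with $d(z)<R$ and $1\le i\le I$. Among these, put
$$\mathrm{Blue}(x,i)=\{(z,i-d(z)J):z\preceq x,\ i-d(z)J\ge1\},$$
$$\mathrm{Red}(x,i)=\{(z,i):z\preceq x\}.$$
Each list has at most $n^R$ entries.

We define $A(z,i)$ for $d(z)\le R$ and all integers $i\le I$, in order of decreasing depth. Put $A(z,i)=1$ if $i\le0$. Put $A(z,i)=0$ if $i\ge1$ and $d(z)=R$. In the remaining cases, with $z'$ ranging over the children of $z$, put
$$\mathrm{lo}=\max_{z'}A(z',i),\qquad\mathrm{hi}=\min_{z'}A(z',i-J),$$
$$A(z,i)=\max\{\mathrm{lo},\min\{Y(z,i),\mathrm{hi}\}\}.$$
We claim that for $d(z)<R$ and every child $z'$,
$$A(z',i)\le A(z,i)\le A(z',i-J).\tag{5}$$
For $i\le0$ all three values are $1$. For $i\ge1$ it suffices to show $\mathrm{lo}\le\mathrm{hi}$. If $d(z)=R-1$, then $\mathrm{lo}=0$. Otherwise any two children $z_1,z_2$, equal or not, have a common child $z''$, and by induction
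$$A(z_1,i)\le A(z'',i-J)\le A(z_2,i-J).$$
This proves (5).

Neighbors $x\sim y$ have a common child $z$, so $A(x,i+J)\le A(z,i)\le A(y,i)$. This is (3). Next, the definition gives
$$\min\{Y(z,i),\mathrm{hi}\}\le A(z,i)\le\max\{Y(z,i),\mathrm{lo}\}.$$
Iterating the left inequality ends at levels $i-dJ\le0$, where $A=1$. Iterating the right one ends at depth $R$, where $A=0$. This gives (4). The recursion for $A(x,\cdot)$ reads $Y$ only at partial datasets $z\preceq x$.

For (b), let $Y(z,i)=1$ exactly when some completion $y$ of $z$ has $p(y)>U^{d(z)}(\alpha_i)$. If $p(x)>\alpha_i$, then $x$ is such a completion for every entry of $\mathrm{Blue}(x,i)$. If $p(x)\le\alpha_i$ and $z\preceq x$, then every completion $y$ of $z$ is within distance $d(z)$ of $x$. Hence $p(y)\le U^{d(z)}(\alpha_i)$ and $Y(z,i)=0$. ∎

With more than two outputs, we restore privacy by mixing with the uniform distribution $u$ on $Q$. Let $\mathcal P$ be the simplex of distributions on $Q$. Let $h_1,\dots,h_m:\mathcal P^2\to[-1,1]$ be affine functions with $h_j(u,u)\le-\rho<0$.

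**Lemma 4.** *Let $q:V\to\mathcal P$ be arbitrary, let $0<\eta\le1$, and put $b=1+\rho/4$. Define*
$$\operatorname{viol}(x)=\max\big(\{0\}\cup\{h_j(q_x,q_y):y\sim x,\ j\le m\}\big),$$
$$\lambda(x)=\max\Big\{\frac\eta2,\ \max_{y\in V}b^{-\operatorname{dist}(x,y)}\min\Big(1,\frac{2\operatorname{viol}(y)}\rho\Big)\Big\},$$
*and $\tilde q_x=(1-\lambda(x))q_x+\lambda(x)u$. Then $h_j(\tilde q_x,\tilde q_y)\le0$ for all $x\sim y$ and all $j$.*

*Proof.* For $x\sim y$, the ratio $\lambda(y)/\lambda(x)$ lies in $[1/b,b]$. Hence $|\lambda(y)-\lambda(x)|\le\rho\lambda(x)/4$. Replacing $\lambda(y)$ by $\lambda(x)$ in $\tilde q_y$ changes $h_j$ by at most twice this amount. Since $h_j$ is affine,
$$h_j(\tilde q_x,\tilde q_y)\le(1-\lambda(x))\operatorname{viol}(x)-\rho\lambda(x)+\rho\lambda(x)/2 .$$
Either $\lambda(x)=1$ or $\operatorname{viol}(x)\le\rho\lambda(x)/2$. In both cases the right side is at most zero. ∎

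### B. Proof of Theorem 5

Note that $|\psi_a|\le3$, so $r_t(a)\in[11/12,13/12]$. Extend $\xi^*$ by $s_g^*=(f_g(\xi^*)+\theta)_+\in[0,2]$, and put $F^*=\sum_g\nu(g)s_g^*$. Let $W_t$ be the total weight of the active items, and let $L_t(\xi)=\sum_aw_t(a)\psi_a(\xi)$. Every active item has $\psi_a(\xi^*)\le-\theta$. Hence
$$\min L_t\le L_t(\xi^*)\le F^*-\theta W_t.\tag{6}$$

**Part 1 (one round).** Condition on the earlier rounds. Up to a constant, $L_t$ is a sum of one-variable affine functions, each minimized at a corner. We bound the expected excess of each variable's choice over this minimum.

Let $v$ be an original variable whose items have total weight $W_v$. Since terms take values in $[-1,1]$, we may shift each $\psi_{a,v}$ to take values in $[-1,1]$. At each of the $k$ corners, the sample mean then has variance at most $1/B$. So the largest deviation has expectation at most $\sqrt{k/B}$, and the expected excess is at most $2W_v\sqrt{k/B}$. Also $\sum_vW_v\le3W_t$.

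Now consider $s_g$. Let $W_g$ be the weight of the active items of $g$, and put $Z=W_g+\nu(g)$ and $\zeta=W_g/Z$. Let $\hat\zeta$ be the fraction of active items in the sample. The contribution of $s_g$ to $L_t$ is $Z(1-2\zeta)s_g$. A wrong corner has excess $4Z|\zeta-\frac12|$ and requires $|\hat\zeta-\zeta|\ge|\zeta-\frac12|$.

- If $\zeta\ge1/4$, the expected excess is at most $4Z\,\mathbb E|\hat\zeta-\zeta|\le2Z/\sqrt B\le8W_g/\sqrt B$.
- If $\zeta<1/4$, Chebyshev's inequality bounds it by $16Z\zeta/B=16W_g/B\le8W_g/\sqrt B$.

The total expected excess is therefore at most $(6\sqrt k+8)W_t/\sqrt B\le12\sqrt{k/B}\,W_t\le\theta W_t$. With (6), this gives $\mathbb E\,L_t(\xi^t)\le F^*$.

**Part 2 (averaging).** By the update rule,
$$L_t(\xi^t)=\frac{W_{t+1}-W_t}\kappa+\sum_g\nu(g)s_g^t .$$
We average over $t$. Since $W_0=\gamma\sum_g\nu(g)$ and $\kappa\tau\ge1$,
$$\mathbb E\Big[\sum_g\nu(g)\bar s_g+\frac{W_\tau}{\kappa\tau}\Big]\le F^*+\gamma\sum_g\nu(g).\tag{7}$$
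We use $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. For every active item $(g,j)$,
$$\frac{w_\tau(g,j)}{\nu(g)}\ge\log\frac{w_\tau(g,j)}{\nu(g)}\ge-\log\frac N\gamma+\kappa\tau\big(\varphi_{g,j}(\bar\xi)-\bar s_g\big)-9\kappa^2\tau .$$
Since $9\kappa=\theta/2$ and $\log(N/\gamma)\le\kappa\tau\theta/2$, it follows that
$$f_g(\bar\xi)-\theta\le\bar s_g+\frac{\sum_jw_\tau(g,j)}{\kappa\tau\,\nu(g)}.$$
The right side is nonnegative, so it also bounds $(f_g(\bar\xi)-\theta)_+$. Multiplying by $\nu(g)$, summing, and applying (7) proves (2).

**Part 3 (exact simulation).** Give each pair $(v,t)$ an independent random tape. This tape supplies the randomness of the calls to $\mathrm{Sample}$ and $\mathrm{Draw}$ made for $\mathrm{Choose}(v,t)$, except those inside nested calls to $\mathrm{Choose}$. The tapes determine every $\xi_v^t$, whatever the order of evaluation.

Condition on the tapes of the rounds before $t$. This fixes $w_0,\dots,w_t$. By induction on $t'\le t$, a call to $\mathrm{Sample}(v,t')$ on tape $(v,t)$ returns an item naming $v$ with probability proportional to $w_{t'}$. Indeed, this holds for $t'=0$, and each further rejection step multiplies the probabilities by $r_{t'-1}$ and renormalizes. Separate calls use separate randomness, so the values $\xi_v^t$ have the law in Algorithm 1.

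Because of the table, each tape is used for only one evaluation. The tapes may therefore be generated as they are needed, which is what Algorithm 2 does.

**Part 4 (cost).** Let $\sigma_t$ bound the expected number of calls to $\mathrm{Sample}$ caused by one call at level $t$, itself included, over all variables and all states of the table. Each trial ends with a fresh coin that succeeds with probability at least $1/2$. So the $j$th trial starts with probability at most $2^{1-j}$. Given the state at its start, a trial causes at most $(1+4B)\sigma_{t-1}$ calls in expectation. Hence $\sigma_0=1$ and
$$\sigma_t\le1+2(1+4B)\sigma_{t-1}\le11B\sigma_{t-1}.$$
Each call accounts for $O(k)$ further operations. One value $\bar\xi_v$ therefore has expected cost $O(k\tau(11B)^\tau)$, which is the stated bound. ∎

### C. Proof of Theorem 1

**The program.** We use the variables of Lemma 3. There is one group $(x,i,o)$ for each dataset $x$, level $i$ and color $o$, with weight
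$$\nu(x,i,o)=\mu(x)\big(\pi_i\,c(x)\,\mathbf 1[T(x)=o]+\gamma/I\big).$$
The summands $\gamma/I$ contribute $2\gamma$ in total, so $\sum\nu\le2$.

The terms of $(x,i,\texttt{blue})$ are $1-Y_v$ for $v\in\mathrm{Blue}(x,i)$. The terms of $(x,i,\texttt{red})$ are $Y_v$ for $v\in\mathrm{Red}(x,i)$. We pad each group to $N$ terms with the constant $0$, and write $f_g$ for the maximum of its terms.

Let $p^*$ be an optimal mechanism, and let $Y^*$ be given by Lemma 3(b). Then $f_{x,i,\texttt{blue}}(Y^*)\le\mathbf 1[p^*(x)\le\alpha_i]$ and $f_{x,i,\texttt{red}}(Y^*)\le\mathbf 1[p^*(x)>\alpha_i]$. By Lemma 1,
$$\sum_{i:\,\alpha_i\ge p^*(x)}\pi_i\le1-p^*(x)+\gamma,\qquad\sum_{i:\,\alpha_i<p^*(x)}\pi_i\le p^*(x).$$
Hence $\sum_g\nu(g)f_g(Y^*)\le\mathrm{OPT}+3\gamma$.

Let $\theta=\eta/8$. Subtract $\theta$ from every term and apply Theorem 5. We obtain a random assignment $\bar Y$ with
$$\mathbb E\sum_g\nu(g)\big(f_g(\bar Y)-2\theta\big)_+\le\mathrm{OPT}+5\gamma.\tag{8}$$

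**The mechanism.** Let $Y_v$ be $(\bar Y_v-2\theta)/(1-4\theta)$, truncated to $[0,1]$. Let $A$ be obtained from $Y$ by Lemma 3(a). On input $x$, we compute $p_A(x)$ and answer blue with this probability.

**Privacy.** By Lemma 2, $p_A$ satisfies (1) for every value of $\bar Y$. The law of $\bar Y$ does not depend on the input, which only determines the coordinates that are evaluated. The mechanism is therefore $x\mapsto\mathbb E\,p_A(x)$. It satisfies (1) because $U$ is concave.

**Loss.** The rescaling gives
$$Y_v\le\frac{(\bar Y_v-2\theta)_+}{1-4\theta},\qquad1-Y_v\le\frac{(1-\bar Y_v-2\theta)_+}{1-4\theta}.$$
Thus $f_g(Y)\le(f_g(\bar Y)-2\theta)_+/(1-4\theta)$. By (4) and Lemma 1, the probability of a wrong answer at $x$, given $\bar Y$, is at most $\gamma+\sum_i\pi_if_{x,i,T(x)}(Y)$. By (8), the loss is at most
$$\gamma+\frac{\mathrm{OPT}+5\gamma}{1-\eta/2}\le(1+\eta)\mathrm{OPT}+11\gamma=(1+\eta)\mathrm{OPT}+\beta .$$

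**Cost.** It remains to implement $\mathrm{Draw}$. With graph access, the groups naming $(y,i)$ belong to datasets within distance $R$ of $y$. We list them and sample using $\omega$.

With resampling access, the groups naming $(z,i)$ are $(x,i,\texttt{red})$ and $(x,i+d(z)J,\texttt{blue})$, where $x$ ranges over the completions of $z$. The blue group is present only if $i+d(z)J\le I$. Each of these groups names the variable in exactly one term. If all completions have probability zero, we report this. Otherwise, we draw a completion $x$ from the oracle and a uniform color. We accept the corresponding group $g$, if it is present, with probability $\nu(g)/(2\mu(x))$, and repeat until acceptance. A trial succeeds with probability at least $\gamma/(4I)$.

In both cases $\mathrm{Draw}$ has expected cost $(NI/\gamma)^{O(1)}=(K^R/\beta)^{O(1)}$. We need at most $NI$ values of $\bar Y$, so Theorem 5 gives the stated cost. ∎

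Corollary 1 follows, since for $\varepsilon\le1$ and $\delta=0$ we have $R=O(\log(1/\beta)/\varepsilon)$ and $1/\beta\le n^R$.

### D. Proof of Theorem 3

For each nonempty $S\subseteq Q$, let
$$h_S(q,q')=\tfrac12\big(e^{-\varepsilon}(q(S)-\delta)-q'(S)\big).$$
A mechanism with output laws $q_x$ is $(\varepsilon,\delta)$-DP exactly when $h_S(q_x,q_y)\le0$ for all $S$ and all $x\sim y$. These $m<2^k$ functions satisfy the assumptions of Lemma 4 with $\rho=(1-e^{-\varepsilon})/(2k)\ge\varepsilon_0/(4k)$.

In this proof, let $R=\lceil\log(2/\eta)/\log(1+\rho/4)\rceil$. Datasets farther than $R$ from $x$ do not affect $\lambda(x)$. Therefore
$$\lambda(x)\le\frac\eta2+\frac2\rho\max_{\operatorname{dist}(x,y)\le R}\operatorname{viol}(y).\tag{9}$$

Take one variable $q_x\in\mathcal P$ and one group of weight $\mu(x)$ for each dataset $x$. Write $\ell(x,q_x)$ for the expected loss under $q_x$. The terms of the group are $\frac\rho3\ell(x,q_x)$ and
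$$\tfrac\rho3\ell(x,q_x)+\tfrac23h_S(q_y,q_{y'})$$
for all $S$, all $y$ with $\operatorname{dist}(x,y)\le R$, and all $y'\sim y$. They take values in $[-1,1]$ and name at most three variables. We repeat the first term to obtain exactly $N=1+m\Delta^{R+2}$ terms. By (9), every assignment $q$ satisfies
$$\ell(x,\tilde q_x)\le\ell(x,q_x)+\lambda(x)\le\frac3\rho f_x(q)+\frac\eta2.\tag{10}$$

An optimal mechanism $q^*$ has no violations, so $\sum_x\mu(x)f_x(q^*)=\frac\rho3\mathrm{OPT}$. Apply Theorem 5 with $\theta=\gamma=\rho\eta/18$. Since $f_x\ge0$, the resulting assignment $\bar q$ satisfies
$$\mathbb E\sum_x\mu(x)f_x(\bar q)\le\frac\rho3\mathrm{OPT}+3\theta .$$

On input $x$, we evaluate $\bar q$ on the ball of radius $R+1$ around $x$, compute $\tilde q_x$ as in Lemma 4, and sample from it. For every value of $\bar q$, the repaired mechanism is $(\varepsilon,\delta)$-DP. The law of $\bar q$ does not depend on the input, so the resulting mixture is also $(\varepsilon,\delta)$-DP. By (10), its loss is at most $\mathrm{OPT}+9\theta/\rho+\eta/2=\mathrm{OPT}+\eta$.

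The groups naming $q_y$ lie within distance $R+1$ of $y$, so $\mathrm{Draw}$ can be implemented by enumeration at cost $N^{O(1)}$. The total expected cost is $(N/\theta)^{O(\theta^{-2}\log(k/\theta))}$. Since $\log(N/\theta)=O\big((k/\varepsilon_0)\log(2/\eta)\log\Delta\big)$ and $1/\theta=O(k/(\varepsilon_0\eta))$, the theorem follows. ∎

### E. Proof of Theorem 2

Let $c=1$, and let $T$ be blue at the all-zero dataset $0$ and red elsewhere. In the *empty instance*, $\omega(0)=1$ and all other weights vanish. For each $y$ of Hamming weight $d$, *instance $y$* has in addition $\omega(y)=(1-\beta)/\beta$. Note that $\beta<1/16$, since $d\ge1$.

In the empty instance $\mathrm{OPT}=0$, so $p(0)\ge1-\beta\ge3/4$. In instance $y$, always answering red shows that $\mathrm{OPT}\le\beta$. Hence $(1-\beta)p(y)\le3\beta$, and privacy gives
$$p(0)\le e^{\varepsilon d}p(y)\le4\beta e^{\varepsilon d}\le1/4 .$$

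Run the algorithm on input $0$ in the empty instance. For each $y$, with probability at least $1/2$ it must make a call that instance $y$ could answer differently. Such a call concerns either $y$ itself or a partial dataset having $y$ as a completion. One call does so for at most $2^r$ choices of $y$. Summing over $y$ gives the bound. ∎

### F. Proof of Theorem 4

We build two random instances that differ only in whether certain hidden triangles close. The idea is that of lower bounds for testing triangle-freeness [23].

**The instances.** Let $X=\{1,\dots,D^3\}\cup\{*\}$ and $Q=\{1,2,3\}$. The true answer, or *label*, of a dataset is the first position containing $*$, or $1$ if there is none. The loss is $1$ for a wrong answer and $0$ otherwise.

For a point $P\in\{1,\dots,D\}^3$, let $\Lambda_j(P)$ be the line through $P$ in direction $j$. There are $6D^2$ pairs consisting of an axis-parallel line and a bit. Give them distinct, uniformly random *names* in $\{1,\dots,D^3\}$.

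In *world* $b\in\{0,1\}$, choose independently for each $P$ three bits $\chi_1(P),\chi_2(P),\chi_3(P)$, uniformly subject to having parity $b$. For each $P$, each $i$ with remaining indices $j,j'$, and each pair of bits with $t_j\oplus t_{j'}=\chi_i(P)$, form the following dataset. It has $*$ in position $i$, and the names of $(\Lambda_j(P),t_j)$ and $(\Lambda_{j'}(P),t_{j'})$ in positions $j$ and $j'$. The prior is uniform on these $6D^3$ datasets, each with weight $\omega=1$.

**World 0.** At each $P$, the three parity equations have two complementary solutions $(t_1,t_2,t_3)$. So the support splits into triples with labels $1,2,3$ and a common neighbor $y$. For any $(\varepsilon,0)$-DP mechanism, the three success probabilities of a triple sum to at most $\frac32\sum_i\Pr[\mathcal M(y)=i]=\frac32$. The overall success probability is therefore at most $1/2$.

**World 1.** We claim that no dataset $y$ is adjacent to support points of all three labels. Suppose that one is. If $y_1=*$, then adjacency to label 2 forces $y_2=*$, while adjacency to label 3 forces $y_2\ne*$. By symmetry, $y$ contains no $*$. Its entries must then name three pairwise intersecting lines, one in each direction. Such lines pass through a common point $P$. The three parity equations at $P$ then hold together, which contradicts $b=1$.

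Now define a mechanism. At a support point, give probability $0.525$ to its label and $0.2375$ to each other answer. At any other dataset, give probability $0.30$ to a label that no adjacent support point has, and $0.35$ to the other two. Support points with different labels are not adjacent, and all ratios along edges are at most $3/2$. So the mechanism is $(\varepsilon,0)$-DP, and the algorithm must succeed with probability at least $0.515$.

**Indistinguishability.** Draw the input from the prior, and stop the algorithm after $M$ oracle calls. Call a name *revealed* once it has occurred in the input or in a resampled dataset. In a *reference experiment*, all bits $\chi_i(P)$ are independent and uniform, and the oracle treats unrevealed symbols as if they were not names.

In each world, any two of the three bits at a point are independent and uniform. So each world can be coupled with the reference experiment until one of two events occurs:

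1. a call contains an unrevealed symbol that is a name;
2. all three bits at some point have been consulted.

In the reference experiment, given the past, an unrevealed symbol is a name with probability at most $6/D$. The first event thus has probability at most $18M/D$.

For the second event, represent each line as the edge joining its two fixed coordinates in the complete tripartite graph on $\{1,2,3\}\times\{1,\dots,D\}$. The three lines through a point form a triangle. New lines are revealed in only two ways.

- The input, or a resampling conditioned on no name, adds a path of two edges on three fresh uniform coordinates.
- A resampling conditioned on one name chooses a uniform point on that line. It adds one edge, which has a fresh uniform endpoint.

At most $3(M+1)$ coordinates are drawn. Except with probability $9(M+1)^2/(2D)$ they are distinct, and then the revealed lines form a forest. A bit $\chi_i(P)$ is consulted only when the two lines through $P$ in the other directions are revealed. So the second event requires a triangle of revealed lines, which a forest does not contain.

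The two stopped runs are therefore within total variation distance $O((M+1)^2/D)$. Let $C_0$ bound the expected number of calls on all instances and inputs, and take $M=\lceil200C_0\rceil$. By Markov's inequality, in world 1 the algorithm answers correctly within $M$ calls with probability at least $0.51$. In world 0 this probability is at most $0.5$. Hence $C_0=\Omega(\sqrt D)=\Omega(|X|^{1/6})$. ∎

## IV. On the Generality of the Privacy Condition

The suitable pairs of [9] express binary privacy by inequalities of the form (1) for a general function $U$. The proof of Theorem 1 uses only that $U$ can be evaluated, that it is continuous, concave and nondecreasing, and that $U(\alpha)\ge\alpha$. The theorem therefore holds for every such $U$, with $R$ any positive integer satisfying $U^R(\beta/11)\ge1-\beta/11$.

Theorem 3 extends in a similar way. Let $\mathcal C\subseteq\mathcal P^2$ be a closed convex set containing a neighborhood of $(u,u)$. Call a mechanism private if $(q_x,q_y)\in\mathcal C$ for all $x\sim y$. Rényi, zero-concentrated and Gaussian DP, with positive parameters, are of this form.

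For $0<\eta<1$, the set $(1-\eta)\mathcal C+\eta(u,u)$ is compact and lies in the relative interior of $\mathcal C$. Hence some polytope lies between the two sets. Restricting to this polytope raises the optimum by at most $\eta$. After scaling, its facets give functions $h_j$ as in Lemma 4. For fixed $\mathcal C$ and $\eta$, the proof of Theorem 3 then gives a private mechanism within $2\eta$ of the optimum, at expected cost polynomial in $\Delta$.

## V. Limitations and Open Problems

The exponents are large, so our results concern complexity and do not give a practical implementation. Accuracy is measured under the prior, although privacy does not require the prior to be correct. Only the output is protected. The running time and the oracle calls depend on the input and must not be released.

Three questions remain open. We do not know the optimal dependence on $\eta$ in Theorem 1. We do not know whether its relative-error guarantee holds for more than two outputs at comparable cost. Finally, both lower bounds use correlated records, so smaller exponents, or alphabet-free algorithms with several outputs, may exist for independent records.

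## References

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," TCC, 2006.

[2] A. Ghosh, T. Roughgarden, and M. Sundararajan, "Universally utility-maximizing privacy mechanisms," *SIAM J. Comput.*, 2012.

[3] J. Awan and A. Slavković, "Differentially private uniformly most powerful tests for binomial data," NeurIPS, 2018.

[4] P. Kairouz, S. Oh, and P. Viswanath, "Extremal mechanisms for local differential privacy," arXiv:1407.1338.

[5] E. Ghazi, J. Nasser, F. Calmon, and I. Issa, "Sort, partition, randomize: Optimal binary hypothesis testing under local differential privacy," arXiv:2606.07443.

[6] C. Canonne, G. Kamath, A. McMillan, A. Smith, and J. Ullman, "The structure of optimal private tests for simple hypotheses," STOC, 2019.

[7] H. Brenner and K. Nissim, "Impossibility of differentially private universally optimal mechanisms," FOCS, 2010.

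[8] R. G. L. D'Oliveira, M. Médard, and P. Sadeghi, "Differential privacy for binary functions via randomized graph colorings," arXiv:2102.05172.

[9] S. Torkamani, J. B. Ebrahimi, P. Sadeghi, R. G. L. D'Oliveira, and M. Médard, "Optimal binary differential privacy via graphs," arXiv:2310.20486.

[10] M. Jha and S. Raskhodnikova, "Testing and reconstruction of Lipschitz functions with applications to data privacy," *SIAM J. Comput.*, 2013.

[11] R. Cummings and D. Durfee, "Individual sensitivity preprocessing for data privacy," SODA, 2020.

[12] J. Lange, E. Linder, S. Raskhodnikova, and A. Vasilyan, "Local Lipschitz filters for bounded-range functions with applications to arbitrary real-valued functions," SODA, 2025.

[13] E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke, "Privately evaluating untrusted black-box functions," STOC, 2025.

[14] M. Afzali, H. Ashtiani, and A. Smith, "Private evaluation of high-dimensional functions," arXiv:2610.24477.

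[15] R. Rubinfeld, G. Tamir, S. Vardi, and N. Xie, "Fast local computation algorithms," ICS, 2011.

[16] F. Kuhn, T. Moscibroda, and R. Wattenhofer, "The price of being near-sighted," SODA, 2006.

[17] M. Parnas and D. Ron, "Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms," *Theoret. Comput. Sci.*, 2007.

[18] Y. Yoshida, M. Yamamoto, and H. Ito, "An improved constant-time approximation algorithm for maximum matchings," STOC, 2009.

[19] M. Kapralov, S. Mitrović, A. Norouzi-Fard, and J. Tardos, "Space efficient approximation to maximum matching size from uniform edge samples," SODA, 2020.

[20] S. Plotkin, D. Shmoys, and É. Tardos, "Fast approximation algorithms for fractional packing and covering problems," *Math. Oper. Res.*, 1995.

[21] R. Schapire, "The strength of weak learnability," *Machine Learning*, 1990.

[22] R. Ahuja, D. Hochbaum, and J. Orlin, "A cut-based algorithm for the nonlinear dual of the minimum cost network flow problem," *Algorithmica*, 2004.

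[23] N. Alon, T. Kaufman, M. Krivelevich, and D. Ron, "Testing triangle-freeness in general graphs," *SIAM J. Discrete Math.*, 2008.
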